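# Recursive Calibration: Near-Optimal Marginal Estimation under Attribute-Level Local Privacy with Unknown Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally perturbed record can expose one attribute through the others. A natural remedy is to learn the dependencies from early reports and calibrate later mechanisms accordingly. We determine how much this strategy can achieve. Consider i.i.d. records of $n$ binary attributes with arbitrary, unknown dependencies, where every attribute value has probability at least $1/4$. Users report one after another. With high probability, every mechanism issued must have total leakage at most $\varepsilon\le1$ about each attribute. We prove that estimating all marginals within a small error $\alpha$ takes
$$\frac{n}{\alpha^2}+\frac{n}{\alpha\varepsilon^2}+\frac{1}{\alpha^2\varepsilon^2}$$
users, up to logarithmic factors. Record-level local differential privacy requires order $n/(\alpha^2\varepsilon^2)$. Our protocol uses no public data and one bit per user. It recursively certifies each measurement with coarser measurements of higher order. The collector may need exponential time in general, but polynomial time suffices when $\alpha\ge n^{-1/2}$ or $\varepsilon\ge n^{-1/4}$. We also prove that perturbing attributes separately requires $\tilde\Omega(n/(\alpha^2\varepsilon))$ users, however the budgets are calibrated.

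## I. Introduction

Under $\varepsilon$-local differential privacy (LDP), estimating $n$ marginals within error $\alpha$ takes about $n/(\alpha^2\varepsilon^2)$ users [4], [5]. The costs of dimension, accuracy and privacy multiply, and interaction does not prevent this.

Jayawardana et al. [1], [2] study a less demanding requirement. They bound the *total privacy leakage* (TPL) of each attribute, which includes what the other attributes reveal about it. TPL depends on the population, so the collector must know something about the dependencies to benefit. The Dependency Triad [1] summarizes an uncertain pairwise table and uses the summaries to tune per-attribute budgets. In its motivating application, the tables come from earlier private reports.

**Problem Statement -** Two questions about this approach remain.

- **P1 - The cost of knowledge.** Learning the dependencies consumes users. Does a gain survive once they are counted?
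- **P2 - The best mechanism.** Budget tuning is one way to use what was learned. What can an arbitrary protocol achieve?

**Motivation Example -** Suppose a survey needs accuracy $\alpha=\varepsilon^2$ on $n\ge\varepsilon^{-2}$ binary attributes, and no earlier data exist. Table I compares the options.

**TABLE I.** Users needed in the setting of Corollary VI.2, omitting logarithms.

| Approach | General | Example |
|---|---|---|
| Even budget splitting | $n^2/(\alpha^2\varepsilon^2)$ | $n^2/\varepsilon^6$ |
| Best record-level $\varepsilon$-LDP protocol [4], [5] | $n/(\alpha^2\varepsilon^2)$ | $n/\varepsilon^6$ |
| Any per-attribute calibration (Theorem VI.1) | at least $n/(\alpha^2\varepsilon)$ | at least $n/\varepsilon^5$ |
| **Recursive Calibration** | $n/\alpha^2+n/(\alpha\varepsilon^2)+1/(\alpha^2\varepsilon^2)$ | $n/\varepsilon^4$ |

**Proposed Solution -** Users answer random linear questions, damped in the directions that correlate with an attribute. Finding those directions is another estimation problem, of larger dimension but lower accuracy. *Recursive Calibration* solves it by the same method.

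**Our Contributions -**

- We answer P1 and P2 up to logarithmic factors for binary attributes without rare values. With $N\gg n/\varepsilon^2$ users, the optimal error is about
$$\sqrt{\frac nN}+\frac1{\varepsilon\sqrt N}+\frac{n}{N\varepsilon^2}.$$
The only term containing both dimension and privacy is the *square* of the LDP error.
- In the same setting, we answer any finite list of bounded queries with root-mean-square (RMS) error $\alpha$ from $\tilde O(n/(\alpha^2\varepsilon^2)+n/\alpha^4)$ users. The corresponding LDP guarantee is $O(n/(\alpha^4\varepsilon^2))$ [13], [14]. Our first term is necessary already for two-way marginals when $\alpha\ge n^{-1/2}$.
- We show that every per-attribute calibration rule can be suboptimal by a factor of nearly $1/\varepsilon$.

**Paper Structure -** Section II gives the model and Section III explains the obstacle. Sections IV and V develop the protocol, and Section VI establishes its optimality. Section VII reviews related work and Section VIII concludes. Complete proofs are in the appendices.

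## II. Preliminaries

### A. Total Privacy Leakage

A record $X=(X_1,\dots,X_n)$ has law $\mu$ on a finite product set $\mathcal X=\prod_i\mathcal X_i$. Let $m=\sum_i|\mathcal X_i|$, and let $a_1,\dots,a_m$ be the indicators of the events $\{X_i=s\}$. The class $\mathcal P_p$ consists of all $\mu$ with $\mathbb E a_j\ge p$ for every $j$. It places no restriction on dependence.

A mechanism is a channel $Q$ from $\mathcal X$ to a finite set. It is $\varepsilon$-LDP if $Q(y|x)\le e^\varepsilon Q(y|x')$ for all $x,x',y$. We write $Q\mu$ for the law of its output $Y$.

**Definition II.1 (TPL [2]; see also [3], [7]).** A mechanism is *$\varepsilon$-safe for $\mu$* if
$$\Pr[Y=y\mid X_i=s]\le e^\varepsilon\Pr[Y=y\mid X_i=s']$$
for all $i$, all $y$, and all values $s,s'$ of positive probability.

### B. Protocols Without Prior Knowledge

There are $N$ users with i.i.d. records from an unknown $\mu$. Each reports once. The mechanism $Q_u$ of user $u$ may depend on public randomness and on earlier reports.

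**Definition II.2.** A protocol is *$(\varepsilon,\beta)$-safe for $\mu$* if, with probability at least $1-\beta$, all of $Q_1,\dots,Q_N$ are $\varepsilon$-safe for $\mu$.

Consider an adversary who knows $\mu$, the transcript and all other users' records. Its posterior for user $u$ is proportional to $\mu(x)Q_u(Y_u|x)$. In a safe run, its odds between two values of any attribute therefore change by a factor of at most $e^\varepsilon$.

Throughout, $0<\varepsilon\le1$. The letters $c,C$ denote absolute constants, $|\cdot|$ is the Euclidean or Frobenius norm, and tildes hide logarithmic factors.

## III. Motivation

### A. Why Pairwise Leakages Are Not Enough

The calibration in [1] replaces TPL by the direct leakage plus a sum of pairwise leakages. This is not an upper bound in general. If $X_1,X_2$ are independent uniform signs and $X_3=X_1X_2$, all pairwise leakages vanish. Yet noisy copies of $X_1$ and $X_2$ reveal information about $X_3$ (see, e.g., [11]). We therefore work directly with Definition II.1.

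### B. Our Approach

Suppose we know the correlations of a feature vector with every attribute within error $\rho$. We will show that it can then be measured with signal strength about $\min\{1,\varepsilon/\rho\}$, whereas LDP permits only $\varepsilon$. For $\rho\ge\varepsilon$, estimating the marginals then costs about $(n\rho^2+1)/(\alpha^2\varepsilon^2)$ users.

Learning these correlations by the LDP method of [13] costs about $n/(\rho^4\varepsilon^2)$ users, which is too many for the optimal rate. Calibrating the learning step itself lowers this to about $n/(\rho^2\varepsilon^2)$. The choice $\rho^2\approx\max\{\alpha,\varepsilon^2\}$ then gives our bound.

## IV. Methodology

### A. Requirements and Parameters

Fix $\alpha,\beta,p\in(0,1/2]$ and a large absolute constant $C_0$. Put
$$\eta=\frac{p\varepsilon}{8},\quad L=C_0\ln\frac{m}{\alpha\eta\beta},\quad \delta=e^{-L},\quad K=\sqrt{2L},\quad B=1+\lceil\log_2m\rceil .$$

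A *query* is a function $q:\mathcal X\to[-\frac12,\frac12]$. The user answers with a sign of mean $q(X)$. This mechanism is always $\ln3$-LDP.

Call $q$ *admissible* if $|\mathbb E[qa_j]|\le\eta$ for all $j$. For $\mu\in\mathcal P_{p/2}$, an admissible query satisfies $|\mathbb E[q\mid X_i=s]|\le\varepsilon/4$. It is then $\varepsilon$-safe, since $(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$.

A *feature* is a map $\phi$ from $\mathcal X$ to the unit ball of a Euclidean space. Its *dependency vectors* are $c_j=\mathbb E[a_j\phi]$. We have three objectives.

- **OB1 -** Measure $\mathbb E\phi$ admissibly, given approximate dependency vectors.
- **OB2 -** Approximate *every* dependency vector, given a method with only an average guarantee.
- **OB3 -** Combine these steps into a recursion of small total cost.

The proofs exclude certain *exceptional events*. Each has probability $O(\delta/\eta)$, conditionally on a past containing no such event. We sum these probabilities in Appendix D.

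### B. Measuring with Approximate Dependencies

Write $[t]_K$ for $t$ clipped to $[-K,K]$.

> **Algorithm 1: Measure$(\phi,\hat c,\rho,N')$**
> 1. Find $S\succeq0$ with $\operatorname{tr}S\le\rho^{-2}$ and $\hat c_j\hat c_j^{\top}\preceq9\rho^2(I+S)$ for all $j$. Abort if none exists.
> 2. Set $W=(I+S)^{-1/2}$ and $\lambda=\frac1{2K}\min\{1,\frac{\eta}{4\rho}\}$.
> 3. For each of $N'$ new users, draw a public $g_u\sim\mathcal N(0,I)$. Obtain the answer $Y_u$ to the query $\lambda[\langle g_u,W\phi\rangle]_K$.
> 4. Return $(\lambda N')^{-1}W^{-1}\sum_ug_uY_u$.

**Lemma IV.1.** *Suppose $|\hat c_j-c_j|\le\rho$ for all $j$. Then $S=\rho^{-2}\mathbb E[\phi\phi^\top]$ is feasible in step 1. For any feasible $S$, all queries are admissible barring exceptional events, and the output equals*
$$\mathbb E\phi+b+\lambda^{-1}(I+S)^{1/2}\zeta,\qquad |b|\le2\delta. \tag{1}$$
*For every fixed vector $w$, fixed matrix $T$ and $t>0$, the noise $\zeta$ satisfies*
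$$\Pr\Big[|\langle w,\zeta\rangle|>C|w|\sqrt{t/N'}\Big]\le2e^{-t},\qquad \Pr\Big[|T\zeta|>C|T|\sqrt{L/N'}\Big]\le2\delta. \tag{2}$$

*Proof sketch.* A single ellipsoid of trace at most one contains all dependency vectors, whatever $\mu$ is. Damping it makes every attribute nearly uncorrelated with a Gaussian query. See Appendix A.

### C. Certifying Every Attribute

For $J\subseteq[m]$, define the feature $a_J=|J|^{-1/2}(a_j)_{j\in J}$. The mean of $\phi\otimes a_J$ lists the vectors $c_j/\sqrt{|J|}$ for $j\in J$. The next two procedures call each other.

> **Algorithm 2: Certify$(\phi,\rho)$**
> 1. If $\rho\ge1$, return $\hat c_j=0$ for all $j$. Otherwise set $J=[m]$.
> 2. While $J\neq\emptyset$:
>    - Obtain $(\hat c_j)_{j\in J}$ from Learn$(\phi\otimes a_J,\rho/15)$.
>    - Test each $\hat c_j$ with ordinary LDP queries (Appendix B).
>    - Abort if fewer than half pass. Otherwise keep the estimates that pass and remove their indices from $J$.
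> 3. Return the kept estimates.

**Lemma IV.2.** *Suppose each call to Learn returns the mean of its feature within the requested Euclidean error. Barring exceptional events, Certify returns $|\hat c_j-c_j|\le\rho$ for all $j$. It makes at most $B$ calls. Its tests are admissible and use at most $CmL^2/(\eta^2\rho^2)$ users.*

*Proof sketch.* At least half of the estimates are good in each round. A few random projections check an estimate, at a cost independent of its dimension. See Appendix B.

### D. Closing the Recursion

> **Algorithm 3: Learn$(\phi,\gamma)$**
> 1. If $\gamma\ge1$, return $0$.
> 2. Set $\rho=15\sqrt{2B}\,\gamma$ and $\hat c=$ Certify$(\phi,\rho)$.
> 3. Run Measure$(\phi,\hat c,\rho,N')$ with $N'=\lceil C(m+L)/(\lambda^2\gamma^4)\rceil$.
> 4. Return the Euclidean projection of the result onto $\operatorname{conv}\phi(\mathcal X)$.

**Lemma IV.3.** *Let $\gamma\ge\min\{\alpha,\eta\}/150$. Barring exceptional events, Learn$(\phi,\gamma)$ asks only admissible queries and returns $\mathbb E\phi$ within error $\gamma$. Whatever the dimension of $\phi$, the number of users is at most*
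$$CmL^3\left(\frac1{\gamma^2\eta^2}+\frac1{\gamma^4}\right).$$

*Proof sketch.* Projection removes the dependence on dimension. The $B$ recursive calls tolerate error $\sqrt{2B}\gamma$, so together they use at most half of the stated budget. See Appendix C.

## V. Recursive Calibration

The complete protocol first checks under ordinary LDP that no attribute value is rare. For marginals, it then runs Certify followed by Measure. For general queries, it runs Learn.

**Theorem V.1.** *For each task below there is a protocol in which every user sends one $\ln3$-LDP bit. The protocol is $(\varepsilon,\beta)$-safe for every $\mu$. It succeeds with probability at least $1-\beta$ for every $\mu\in\mathcal P_p$.*

*(a) All marginals $\mathbb Ea_j$ can be estimated within $\alpha$ simultaneously, with*
$$N\le CL^3\left(\frac m{\alpha^2}+\frac m{\alpha\eta^2}+\frac1{\alpha^2\eta^2}\right).$$

*(b) The means of any $f_1,\dots,f_d:\mathcal X\to[-1,1]$ can be estimated with RMS error $\alpha$, with*
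$$N\le CmL^3\left(\frac1{\alpha^2\eta^2}+\frac1{\alpha^4}\right).$$

*(c) Task (a) can be solved in time polynomial in $m,1/\alpha,1/\eta,L$, with*
$$N=\tilde O\left(\frac m{\alpha^2}+\frac m{\alpha\eta^2}+\frac1{\alpha^2\eta^2}+\frac{m^{3/4}}{\alpha^{3/2}\eta^2}\right).$$
*The last term is dominated by the others if $\alpha\ge m^{-1/2}$ or $\eta\ge cm^{-1/4}$.*

Parts (a) and (b) are proved in Appendix D, and part (c) in Appendix E. Running time counts real arithmetic and Gaussian sampling at unit cost.

## VI. Evaluation

Our evaluation is analytical. We compare Recursive Calibration with all safe protocols, including those that have no record-level guarantee.

### A. Lower Bounds

**Theorem VI.1.** *Let $\mathcal X=\{\pm1\}^n$, $n\ge64$ and $\alpha\le1/200$. Consider a protocol that is $(\varepsilon,0.01)$-safe and succeeds with probability at least $0.99$, for every $\mu\in\mathcal P_{1/4}$.*

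*(a) If it estimates $(\mathbb EX_i)_i$ with RMS error $\alpha$, then*
$$N\ge c\left(\frac n{\alpha^2\ln(n/\alpha)}+\frac n{\alpha\varepsilon^2}+\frac1{\alpha^2\varepsilon^2}\right).$$

*(b) If, in addition, every mechanism has the form $Q(y|x)=\prod_iQ^{i}(y_i|x_i)$, then*
$$N\ge\frac{cn}{\alpha^2\varepsilon\ln(n/(\alpha\varepsilon))}.$$

*(c) If it estimates $(\mathbb EX_iX_j)_{i,j}$ with RMS error $\alpha$, then $N\ge cn\min\{n,\alpha^{-2}\}/\varepsilon^2$.*

*Proof sketch.* For the middle term of (a), split the population into $R\approx1/\alpha$ groups, and let some attributes spell out a Hadamard codeword of the group label. By safety and Parseval's identity, deleting a typical group changes each report by only $\varepsilon^2/R$ in KL divergence. However, accurate marginals reveal $\Omega(n)$ bits about that group to anyone who knows the other groups. Hence $N\varepsilon^2/R\ge cn$. See Appendix F.

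### B. The Optimal Number of Users

Theorems V.1(a) and VI.1(a), with $m=2n$ and $p=1/4$, give the main result.

**Corollary VI.2.** *Let $n\ge64$, $\alpha\le1/200$ and $\beta\le0.01$. Consider $(\varepsilon,\beta)$-safe protocols that estimate all $\mathbb EX_i$ within $\alpha$ with probability $1-\beta$, for every binary population in $\mathcal P_{1/4}$. The least possible number of users $N^\star$ satisfies*
$$\frac{c\,\Phi}{\ln(n/\alpha)}\le N^\star\le C\,\Phi\ln^3\frac n{\alpha\varepsilon\beta},\qquad \Phi=\frac n{\alpha^2}+\frac n{\alpha\varepsilon^2}+\frac1{\alpha^2\varepsilon^2}.$$

Some restriction on rare values is necessary. When $n\ge1/\alpha$, adding one attribute with $\Theta(1/\alpha)$ equally likely values restores the lower bound $cn/(\alpha^2\varepsilon^2)$ (Appendix F.2).

## VII. Related Work

### A. Attribute Leakage and Prior Knowledge

Definition II.1 is an instance of Pufferfish privacy [7] and agrees with Bayesian coordinate differential privacy [3]. The mean estimator of [3] starts from a known bound on dependence, and the calibration in [1] starts from pairwise tables and uncertainty margins. Corr-RR [6] learns correlations from early users, but it satisfies record-level $\varepsilon$-LDP and so is subject to the bound of [4]. Guarantees under an estimated prior are studied in [8]–[10], where the designer is given a raw sample. Here all knowledge comes from safe reports.

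### B. Techniques

The projection step is due to Nikolov, Talwar and Zhang [12], with local versions in [13], [14]. Refining a private preconditioner in stages appears in [15] for central Gaussian estimation. Our recursion instead certifies leakage by passing to higher moments. Algorithm 2 is a simple form of boosting for queries [16], and Appendix E uses the randomized range finder [17].

The group-deletion argument combines the idea of reconstruction [18] with leave-one-out KL stability [19]. The remaining lower bounds use the standard methods of Le Cam and Assouad, as in [5], [20], once the information in a safe report has been bounded.

## VIII. Conclusion

For binary attributes without rare values, privately learning the dependencies reduces the cost of marginal estimation from $n/(\alpha^2\varepsilon^2)$ to $\Phi$, up to logarithms. No sequential protocol does better, and tuning separate budgets does not always reach this rate.

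**Limitations and Future Work -** The improvement is asymptotic and concerns small $\varepsilon$. We have not optimized constants or run experiments. The guarantee at level $\varepsilon$ covers single attributes. Against an adversary who already knows other attributes of the same user, we guarantee only $\ln3$-LDP. The optimal dependence on $p$, and the optimal rate in polynomial time for all parameters, remain open.

## Appendix A. Proof of Lemma IV.1

*Feasibility.* The constraint for $j$ is equivalent to $|W\hat c_j|\le3\rho$. Let $\Sigma=\mathbb E[\phi\phi^\top]$, so that $\operatorname{tr}\Sigma\le1$, and let $W_0=(I+\Sigma/\rho^2)^{-1/2}$. For a unit vector $w$, Cauchy–Schwarz gives
$$|\langle w,W_0c_j\rangle|\le(w^\top W_0\Sigma W_0w)^{1/2}\le\rho .$$
Since $W_0\preceq I$, we get $|W_0\hat c_j|\le2\rho$. Similarly, every feasible $S$ satisfies $|Wc_j|\le4\rho$.

*Admissibility.* For $|v|\le1$, Gaussian tail bounds give
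$$\Pr[|\langle g,v\rangle|>K]\le2\delta,\qquad \mathbb E\big|\langle g,v\rangle-[\langle g,v\rangle]_K\big|\le\delta. \tag{3}$$
Without clipping, $\mathbb E[qa_j]$ would equal $\lambda\langle g,Wc_j\rangle$. Except with probability $2\delta$, its absolute value is at most $4\lambda\rho K\le\eta/2$. By (3) and Markov's inequality, clipping changes $q$ by at most $\eta/2$ in $L_1(\mu)$, except with probability $\delta/\eta$.

*Output.* Gaussian integration by parts gives
$$\mathbb E\big[g\,[\langle g,v\rangle]_K\big]=v\Pr[|\langle g,v\rangle|\le K].$$
Taking $v=W\phi(x)$ proves (1), with $\zeta=\frac1{N'}\sum_u(g_uY_u-\mathbb E g_uY_u)$.

The summands are i.i.d. and $|\langle w,g_uY_u\rangle|=|\langle w,g_u\rangle|$. Hence $\langle w,\zeta\rangle$ is subgaussian with variance parameter $C|w|^2/N'$, which gives the first bound in (2).

In particular, $\mathbb E\exp(cN'\langle w,\zeta\rangle^2)\le2$ for unit $w$. The ratio $|T\zeta|^2/|T|^2$ is a convex combination of such squares. Jensen's and Markov's inequalities give the second bound. ∎

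## Appendix B. Proof of Lemma IV.2

The case $\rho\ge1$ is immediate, since $|c_j|\le1$. All accuracies requested in this paper are at least $\min\{\alpha,\eta\}/150$, and so exceed $10^5\delta$ when $C_0$ is large.

*The test.* In one trial, draw $g\sim\mathcal N(0,I)$ and send the query
$$(\eta/K)\,[\langle g,a_j\phi\rangle]_K$$
to $\lceil CK^2/(\eta^2\rho^2)\rceil$ users. It is bounded by $\eta$, so it is admissible. Let $V$ be the average answer multiplied by $K/\eta$. By (3) and the inequalities of Markov and Chebyshev, $|V-\langle g,c_j\rangle|\le\rho/20$ with probability at least $0.99$.

The trial accepts if $|V-\langle g,\hat c_j\rangle|\le\rho/4$. Let $G$ be a standard normal variable.

- If $|\hat c_j-c_j|\le\rho/10$, it accepts with probability at least $\Pr[|G|\le2]-0.01>0.94$.
- If $|\hat c_j-c_j|>\rho$, it accepts with probability at most $\Pr[|G|\le0.3]+0.01<0.25$.

The test takes the majority of $CL$ independent trials. In either case it errs with probability at most $\delta$.

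*The loop.* Learn guarantees $|J|^{-1}\sum_{j\in J}|\hat c_j-c_j|^2\le(\rho/15)^2$. At least half of the errors are therefore at most $\sqrt2\rho/15<\rho/10$, and those estimates pass. Every estimate that passes has error at most $\rho$. The set $J$ at least halves in each round, so there are at most $B$ rounds and $2m$ tests. ∎

## Appendix C. Proof of Lemma IV.3

Each recursive call multiplies $\gamma$ by $\sqrt{2B}$, so we may use induction on depth. The case $\gamma\ge1$ is immediate. Otherwise, the induction hypothesis and Lemma IV.2 supply the assumption of Lemma IV.1, which gives admissibility.

*Accuracy.* Write $(I+S)^{1/2}=I+T$. Since $\sqrt{1+s}-1\le\sqrt s$, we have $|T|^2\le\operatorname{tr}S\le\rho^{-2}$. Let $\theta=\mathbb E\phi$, let $y$ be the output of Measure, and let $\hat\theta$ be its projection. Put $h=b+T\zeta/\lambda$. As $\theta\in\operatorname{conv}\phi(\mathcal X)$,
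$$|\hat\theta-\theta|^2\le\langle\hat\theta-\theta,y-\theta\rangle\le\frac2\lambda\max_x|\langle\phi(x),\zeta\rangle|+|\hat\theta-\theta|\,|h| .$$
Therefore
$$|\hat\theta-\theta|^2\le\frac4\lambda\max_x|\langle\phi(x),\zeta\rangle|+|h|^2 .$$
There are at most $2^m$ records. By (2) with $t=m+L$, the first term is at most $\gamma^2/2$, except with probability $2\delta$. The second bound in (2) gives $|h|\le2\delta+\gamma^2/(4\rho)\le\gamma/2$. Both estimates hold when the constant in $N'$ is large enough. Thus $|\hat\theta-\theta|\le\gamma$.

*Cost.* We have
$$\lambda^{-2}\le CL(1+\rho^2/\eta^2). \tag{4}$$
The tests and the measurement of one call therefore use at most
$$F(\gamma)=CmL^2\left(\frac{B}{\gamma^2\eta^2}+\frac1{\gamma^4}\right)$$
users. The total cost satisfies $U(\gamma)\le F(\gamma)+B\,U(\sqrt{2B}\gamma)$. Since $B\,F(\sqrt{2B}\gamma)\le F(\gamma)/2$, induction gives $U(\gamma)\le2F(\gamma)$. Finally, $B\le L$. ∎

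## Appendix D. Proof of Theorem V.1(a) and (b)

*Initial check.* Send each $\varepsilon$-LDP query $\varepsilon a_j/4$ to $CL/\eta^2$ users. Barring exceptional events, this estimates every $\mathbb Ea_j$ within $p/4$. Stop if some estimate is below $3p/4$. Every $\mu\in\mathcal P_p$ passes, and every $\mu$ that passes lies in $\mathcal P_{p/2}$. All later admissible queries are thus $\varepsilon$-safe.

*Part (b).* Apply Lemma IV.3 to $\phi=(f_1,\dots,f_d)/\sqrt d$ with $\gamma=\alpha$.

*Part (a).* Let $\phi=a_{[m]}$ and $\rho\ge\eta$. By Lemmas IV.2 and IV.3, Certify$(\phi,\rho)$ uses at most $CmL^4/(\eta^2\rho^2)$ users.

Run Measure with the additional constraints $S_{jj}\le1/(m\rho^2)$. The feasible point in Lemma IV.1 satisfies them. Multiply the output by $\sqrt m$. To bound the error in coordinate $j$, apply (2) to $w=\sqrt m\,(I+S)^{1/2}e_j$, for which $|w|^2\le m+\rho^{-2}$. The error is at most
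$$2\sqrt m\,\delta+C\sqrt{L(m+\rho^{-2})/(\lambda^2N')} .$$
By (4), this is at most $\alpha$ when
$$N'=\left\lceil CL^2\,\frac{m\rho^2+1}{\alpha^2\eta^2}\right\rceil. \tag{5}$$
The choice $\rho^2=\max\{\eta^2,\alpha L\}$ gives the stated total.

*Failure probability.* A run has $O(mN)$ possible exceptional events. Summing over which occurs first bounds the failure probability by $O(mN\delta/\eta)$. Since $N$ is polynomial in $m,1/\alpha,1/\eta,L$, this is at most $\beta$ for large $C_0$. ∎

## Appendix E. Proof of Theorem V.1(c)

We replace projection by dimension reduction. Let $r(\gamma)=\lceil CL/\gamma^2\rceil$.

**Lemma E.1.** *Let $\phi,\psi$ be features and $8\delta\le\gamma<1$. Barring exceptional events, estimating $\mathbb E[\phi\otimes\psi]$ within $\gamma$ reduces in polynomial time to successively estimating $\mathbb E[\phi\otimes\psi']$ and $\mathbb E[\phi'\otimes\psi]$ within $\gamma/10$. Here $\phi',\psi'$ are features of dimension at most $r(\gamma)$.*

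*Proof.* The matrix $M=\mathbb E[\phi\psi^\top]$ has nuclear norm at most one. Let $k=\lceil400/\gamma^2\rceil$. Let the columns of $V$ be its top $k$ right singular vectors, or all of them if there are fewer. Then $M'=M-MVV^\top$ satisfies $|M'|\le k^{-1/2}\le\gamma/20$.

Let $G$ have $r=r(\gamma)$ columns and i.i.d. $\mathcal N(0,1/r)$ entries. We use two facts.

- The least singular value of $V^\top G$ is at least $1-\sqrt{k/r}-t/\sqrt r$, except with probability $e^{-t^2/2}$ [21]. So it is at least $1/2$, barring an exceptional event.
- For fixed $A$, $\Pr[|AG|>2|A|]\le e^{-r/2}$. This follows from Jensen's inequality and $\mathbb Ee^{\chi_r^2/4}=2^{r/2}$.

The matrix $Z=(V^\top G)^+V^\top$ thus has operator norm at most 2, and
$$|M-MGZ|=|M'-M'GZ|\le5|M'|\le\gamma/4 .$$

Set $\psi'=G^\top\psi/2$ where this has norm at most one, and $\psi'=0$ elsewhere. By Cauchy–Schwarz and the second fact, $|2\mathbb E[\phi\psi'^\top]-MG|$ has expectation at most $e^{-r/4}\le\delta^2$ over $G$. It is at most $\delta$ except with probability $\delta$. Twice the first estimate is therefore a matrix $H$ with $|H-MG|\le\gamma/5+\delta$.

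Let $O$ be an orthonormal basis of the column space of $H$. Then
$$|M-OO^\top M|\le|M-HZ|\le\gamma/4+2\gamma/5+2\delta\le0.9\gamma .$$
Put $\phi'=O^\top\phi$. The second estimate gives $O^\top M$ within $\gamma/10$, and multiplying it by $O$ finishes the proof. ∎

Fix $\rho_0\in[\eta,1)$, and put $\gamma_0=\rho_0/150$ and $D=\max\{m,r(\gamma_0)^2\}$. Call a product $u\otimes v$ of features *$\gamma$-thin* if $\dim u\le r(\gamma)$ and $\dim v\le D$.

We estimate the mean of a $\gamma$-thin feature within $\gamma\ge\gamma_0$ as follows. Return zero if $\gamma\ge1$. Otherwise put $\gamma_1=\sqrt{6B}\gamma$ and run Certify with $\rho=1500\gamma_1$. Each round needs $\mathbb E[u\otimes v\otimes a_J]$ within $100\gamma_1$. Instead of calling Learn, apply Lemma E.1 twice.

1. Split the tensor as $(u\otimes v)\otimes a_J$. This leaves one $\gamma_1$-thin feature and a feature $u\otimes v\otimes a'$ with $\dim a'\le r(\gamma_1)$. Both means are needed within $10\gamma_1$.
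2. Split the latter as $v\otimes(u\otimes a')$. Since $\dim(u\otimes a')\le D$, this leaves two $\gamma_1$-thin features, whose means are needed within $\gamma_1$.

Thus at most $3B$ recursive calls at accuracy $\gamma_1$ suffice.

Now run Measure and return its output. We have $\operatorname{tr}(I+S)\le2r(\gamma)D$. By (1), (2) and (4), the error is at most $\gamma$ with $\tilde O(D(\gamma^{-2}\eta^{-2}+\gamma^{-4}))$ users. This also covers the tests. Since $3B(\gamma/\gamma_1)^2=1/2$, the recursion at most doubles the cost, as in Appendix C.

For the marginals, run Certify$(a_{[m]},\rho_0)$. By Lemma E.1, each round reduces to two $\gamma_0$-thin problems. Finish as in Appendix D. With (5), the total is
$$\tilde O\left(\frac{m+\rho_0^{-4}}{\eta^2\rho_0^2}+\frac{m\rho_0^2+1}{\alpha^2\eta^2}\right).$$
Taking $\rho_0^2=\max\{\eta^2,\alpha,(\alpha^2/m)^{1/4}\}$ gives the claimed bound. The failure probability is bounded as before.

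All dimensions and the number of calls are polynomial. Each feature is evaluated along a recursion path of logarithmic length. Step 1 of Measure is a bounded semidefinite program. The slack between $2\rho$ and $3\rho$ in Appendix A allows it to be solved to inverse-polynomial precision. ∎

## Appendix F. Proof of Theorem VI.1

### F.1. A stopped change of measure

Write $P_\mu$ for the law of the transcript. Fix populations $\mu,\nu$ and a set $\mathcal G$ of mechanisms. Let $G$ be the event that all issued mechanisms lie in $\mathcal G$, and define
$$\mathcal D=\mathbb E_\mu\sum_{u:\,Q_u\in\mathcal G}\mathrm{KL}(Q_u\mu\,\|\,Q_u\nu).$$
For every event $E$ and $t>0$,
$$P_\mu(E)\le P_\nu(E)+P_\mu(G^c)+\sqrt{\mathcal D/2}, \tag{6}$$
$$t\,P_\mu(E\cap G)\le \mathcal D+e^tP_\nu(E). \tag{7}$$

To see this, halt the protocol just before it first uses a mechanism outside $\mathcal G$. The probability of $E\cap G$ is unchanged under either population. By the chain rule, the halted transcripts have KL divergence at most $\mathcal D$. Pinsker's inequality gives (6). The Donsker–Varadhan inequality for $t\mathbf 1_{E\cap G}$, with $\ln(1+x)\le x$, gives (7).

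### F.2. Deleting a group

Let $k=\lfloor n/2\rfloor\ge32$, and let $R\in[2,k]$ be a power of two. Draw a label $Z$ uniformly from $\mathbb F_2^{\log_2R}$. The first $n-k$ attributes cycle through the $R-1$ nontrivial characters $\chi(Z)$. Given $Z=z$, the last $k$ attributes are independent with mean vector $M_z/2$, where $M_z\in\{\pm1\}^k$.

Call this population $\mu_M$. It lies in $\mathcal P_{1/4}$. Let $\nu_{M,z}$ be the law of the record given $Z\ne z$. It does not depend on $M_z$.

**Lemma F.1.** *If $Q$ is $\varepsilon$-safe for $\mu_M$, then $\frac1R\sum_z\mathrm{KL}(Q\mu_M\|Q\nu_{M,z})\le\varepsilon^2/R$.*

*Proof.* Fix an output $y$. Let $t_z=\Pr[Y=y\mid Z=z]$, with average $\bar t=Q\mu_M(y)$ and Fourier coefficients $\hat t(\chi)=\frac1R\sum_zt_z\chi(z)$. The probabilities of $y$ given $\chi(Z)=\pm1$ are $\bar t\pm\hat t(\chi)$. Safety therefore gives
$$|\hat t(\chi)|\le\bar t\tanh(\varepsilon/2)\le\varepsilon\bar t/2$$
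for nontrivial $\chi$. By Fourier inversion and Parseval's identity,
$$|t_z-\bar t|\le\frac{(R-1)\varepsilon\bar t}2,\qquad\frac1R\sum_z(t_z-\bar t)^2\le\frac{(R-1)\varepsilon^2\bar t^2}4 .$$
Hence $Q\nu_{M,z}(y)=\bar t-\frac{t_z-\bar t}{R-1}\ge\bar t/2$. Bounding KL divergence by $\chi^2$-divergence, the average in the lemma is at most
$$\sum_y\frac2{\bar t}\cdot\frac{\varepsilon^2\bar t^2}{4(R-1)}=\frac{\varepsilon^2}{2(R-1)}\le\frac{\varepsilon^2}R.\qquad∎$$

**Lemma F.2.** *Let $M$ and $z$ be uniform, and run the protocol on $\mu_M$. Suppose some $\tilde M_z$, computed from $z$, the transcript and $(M_{z'})_{z'\ne z}$, satisfies $|\tilde M_z-M_z|^2\le k/4$ with probability at least $3/4$. Then $N\ge kR/(20\varepsilon^2)$.*

*Proof.* On this event, the signs of $\tilde M_z$ differ from $M_z$ in at most $k/4$ places. If the protocol runs on $\nu_{M,z}$ instead, then $\tilde M_z$ is independent of $M_z$. Hoeffding's inequality then bounds the probability of the event by $e^{-k/8}$.

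Apply (7) with $t=k/8$, taking $\mathcal G$ to be the mechanisms that are $\varepsilon$-safe for $\mu_M$. Averaging over $M,z$ and using Lemma F.1 gives $0.74\,k/8\le N\varepsilon^2/R+1$. The claim follows from $k\ge32$. ∎

*One-way marginals.* Let $\hat\theta$ be the estimate of the last $k$ means, and set
$$\tilde M_z=2R\hat\theta-\sum_{z'\ne z}M_{z'}.$$
On success, $|\tilde M_z-M_z|^2\le4R^2n\alpha^2\le12R^2\alpha^2k$. Take the largest power of two $R\le\min\{k,1/(7\alpha)\}$. Lemma F.2 gives
$$N\ge cn\min\{n,1/\alpha\}/\varepsilon^2. \tag{8}$$

*Part (c).* Let $h_\chi\in\mathbb R^k$ be the mean of $\chi(Z)$ times the last $k$ attributes. Each nontrivial character occurs at least $k/(2R)$ times. Averaging the corresponding estimates gives, on success,
$$\sum_\chi|\hat h_\chi-h_\chi|^2\le\frac{2R}{k}\,n^2\alpha^2\le18Rk\alpha^2 .$$
Fourier inversion gives
$$M_z=\frac1{R-1}\sum_{z'\ne z}M_{z'}+\frac{2R}{R-1}\sum_\chi h_\chi\,\chi(z).$$
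Define $\tilde M_z$ by substituting $\hat h_\chi$. By Parseval's identity, $\frac1R\sum_z|\tilde M_z-M_z|^2\le288Rk\alpha^2$.

Take the largest power of two $R\le\min\{k,1/(5760\alpha^2)\}$. The average is then at most $k/20$, so at least $4/5$ of the labels have squared error at most $k/4$. Lemma F.2 proves (c).

*Rare values.* Suppose $Z$ is appended as a further attribute. Safety then also gives $|t_z-\bar t|\le2\varepsilon\bar t$, and the bound of Lemma F.1 improves to $8\varepsilon^2/(R-1)^2$. The one-way argument yields $N\ge ckR^2/\varepsilon^2$. This proves the claim after Corollary VI.2.

### F.3. Identical attributes

Let all attributes equal a single sign of mean $\pm2\alpha$, and call the two populations $\mu_\pm$. A mechanism that is $\varepsilon$-safe for $\mu_+$ is $\varepsilon$-LDP on the two possible records.

Let $\bar t$ be the average of $Q(y|x)$ over these records. Then $|Q\mu_\pm(y)-\bar t|\le\alpha\varepsilon\bar t$, so $\mathrm{KL}(Q\mu_+\|Q\mu_-)\le8\alpha^2\varepsilon^2$. A successful estimate distinguishes $\mu_+$ from $\mu_-$. Hence (6) gives
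$$N\ge c/(\alpha^2\varepsilon^2). \tag{9}$$
If $1/\alpha>n$, then $1/(\alpha^2\varepsilon^2)\ge n/(\alpha\varepsilon^2)$. Thus (8) and (9) give the last two terms of (a).

### F.4. Independent attributes

For $\theta\in\{\pm4\alpha\}^n$, let $\mu_\theta$ be the product law with mean $\theta$. Under this law, define
$$\Delta(y)=\mathbb E[X\mid Y=y]-\theta,\qquad \mathcal J_\theta(Q)=\mathbb E|\Delta(Y)|^2.$$

*Step 1: most records have bounded likelihood ratios.* Put $H=1100\,nN$. Given a run, let $\mathcal B$ be the set of records $x$ such that $Q_u(y|x)>H\cdot Q_u\mu_\theta(y)$ for some $u,y$. We claim that
$$P_{\mu_\theta}[\mu_\theta(\mathcal B)>1/n]\le0.08. \tag{10}$$

Fix a sign $s$. Independently of the run, draw $x^1,\dots,x^n$ from $\mu_\theta(\cdot\mid X_1=s)$. Let $\tau=1/(100N)$ and
$$\mu'=(1-\tau)\mu_\theta+\tau\,\mathrm{Unif}(x^1,\dots,x^n)\in\mathcal P_{1/4}.$$
The laws $P_{\mu'}$ and $P_{\mu_\theta}$ are within $0.01$ in total variation. So under $P_{\mu_\theta}$, all issued mechanisms are $\varepsilon$-safe for $\mu'$ with probability at least $0.98$.

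The two populations have the same conditional law given $X_1=-s$. Every such mechanism therefore satisfies
$$\frac\tau nQ(y|x^l)\le\Pr\nolimits_{\mu'}[y\mid X_1=s]\le e\Pr\nolimits_{\mu_\theta}[y\mid X_1=-s]\le4e\,Q\mu_\theta(y).$$
Thus no $x^l$ lies in $\mathcal B$, with probability at least $0.98$. If $\mu_\theta(\mathcal B\mid X_1=s)>1/n$, some $x^l$ lies in $\mathcal B$ with conditional probability above $1/2$. That case consequently has probability at most $0.04$. Summing over $s$ proves (10).

*Step 2: bounded information.* Suppose $\mu_\theta(\mathcal B)\le1/n$. For every $x$, we have $Q(y|x)/Q\mu_\theta(y)\le1/\mu_\theta(x)\le4^n$. Each issued mechanism therefore has $I(X;Y)\le\ln H+\ln4$.

Divergence from a product law is at least the sum of the marginal divergences. Applying Pinsker's inequality to each coordinate of the posterior gives
$$\mathcal J_\theta(Q_u)\le2\ln(4H).$$

*Step 3: separate perturbation.* In part (b), assume also that the run is safe for $\mu_\theta$. Then every factor $Q^i$ is $\varepsilon$-LDP. Let $\bar Q^i$ be its output law, and let $v_i$ be the total variation distance between $Q^i(\cdot|1)$ and $Q^i(\cdot|-1)$.

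Fix $x\notin\mathcal B$. The distance between $Q^i(\cdot|x_i)$ and $\bar Q^i$ is at least $v_i/4$, so some $y_i$ has $Q^i(y_i|x_i)/\bar Q^i(y_i)\ge1+v_i/4$. Hence $\prod_i(1+v_i/4)\le H$, which gives $\sum_iv_i\le5\ln H$. Moreover,
$$\Delta_i(y)=\frac{1-\theta_i^2}2\cdot\frac{Q^i(y_i|1)-Q^i(y_i|-1)}{\bar Q^i(y_i)} .$$
Thus $|\Delta_i|\le\varepsilon$ and $\mathbb E|\Delta_i|\le v_i$. It follows that $\mathcal J_\theta(Q_u)\le5\varepsilon\ln H$.

*Step 4: Assouad's argument.* Let $\mathcal J_0=2\ln(4H)$ in part (a), and $\mathcal J_0=5\varepsilon\ln H$ in part (b). Take $\mathcal G=\{Q:\mathcal J_\theta(Q)\le\mathcal J_0\}$. The previous steps give $P_{\mu_\theta}(G^c)\le0.09$.

Let $\theta^i$ be $\theta$ with coordinate $i$ negated. Then
$$\frac{Q\mu_{\theta^i}(y)}{Q\mu_\theta(y)}=1-\frac{2\theta_i}{1-\theta_i^2}\Delta_i(y)\ge0.9 .$$
Bounding KL divergence by $\chi^2$-divergence gives $\sum_i\mathrm{KL}(Q\mu_\theta\|Q\mu_{\theta^i})\le90\alpha^2\mathcal J_\theta(Q)$.

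For uniform $\theta$ and $i$, the estimate of $\theta_i$ has the wrong sign with probability at most $1/16+0.01<0.08$. Apply (6) to the event that it has the sign of $\theta_i$, with $\nu=\mu_{\theta^i}$, and average over $\theta$ and $i$:
$$0.92\le0.08+0.09+\sqrt{45N\alpha^2\mathcal J_0/n}.$$
Hence $N\mathcal J_0\ge cn/\alpha^2$. Substituting the two values of $\mathcal J_0$ and solving for $N$ gives the first term of (a), and part (b). ∎
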